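# Stability beyond one point: a square-root law for cross-validating deep regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy decision trees are the standard example of an unstable learning algorithm. We prove that they nevertheless withstand the deletion of $n^{1-o(1)}$ of their $n$ training points. Consider CART in fixed dimension, with Gaussian noise and an arbitrary bounded regression function. Deleting $p$ observations leaves the cell of a test point exactly unchanged, except with probability $\sqrt{p/n}$, up to a factor polynomial in the depth and in $\log n$. No balance, honesty or randomisation of the splits is required. Moment and PAC bounds follow for $V$-fold and Leave-$p$-Out cross-validation. In particular, $V$-fold cross-validation estimates the prediction error of the fitted tree with mean squared error at most $V^{-1/2}$, up to a factor of the same kind. A lower bound shows that this exponent is optimal.

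## 1 Introduction

Cross-validation (CV) has been part of the CART methodology since its origin (Breiman et al., 1984). It assesses the tree grown on $n$ observations through trees grown on $n-p$ of them, with $p=n/V$ for $V$-fold CV. This presupposes that these trees behave alike. Yet trees are known for their instability (Breiman, 1996): one changed split can alter everything below it.

Stability has been used to analyse CV since Rogers and Wagner (1978) and Devroye and Wagner (1979); see also Bousquet and Elisseeff (2002) and Kale et al. (2011). Celisse and Guedj (2016) introduced $L^q$ stability, derived moment bounds for the Leave-one-Out, and applied them to Ridge regression. They left two questions open: which other algorithms are $L^q$ stable, and what can be proved for $V$-fold and Leave-$p$-Out CV. The passage from stability to concentration has since been sharpened (Abou-Moustafa and Szepesvári, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026). These results take a stability bound as their input.

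For a single deep greedy tree, that input is the difficulty. Stability can be enforced by bagging (Soloff et al., 2024) or by randomising the splits (Hara and Yoshida, 2023), which changes the algorithm. Arsov et al. (2019) state a stability bound for trees, but their argument keeps the partition fixed when a point is removed. Analyses by uniform convergence, such as Klusowski and Tian (2024), need a depth $K$ with $2^K\ll n$. Sharp results on $V$-fold CV are available for the majority rule, which makes no split (Nachum et al., 2026).

Moreover, stability under one deletion would not be enough. Near-ties between splits limit it to about $n^{-1/2}$, so iterating it gives nothing beyond $p\approx\sqrt n$. This is also the range in the stability theorem of Caponnetto and Rakhlin (2006) for empirical risk minimisers. It excludes every $V\le\sqrt n$.

**Our main contributions.** We address both questions of Celisse and Guedj for CART. Up to factors polynomial in $K$ and $\log n$:

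1. deleting $p$ points changes the cell of a test point with probability at most $\sqrt{p/n}$ (Theorem 1);
2. for $q\ge2$, $V$-fold and Leave-$p$-Out CV are within $(p/n)^{1/(2q)}$ of the prediction error in $L^q$ (Theorem 2);
3. this rate cannot be improved, and CV with a fixed number of folds can be inconsistent (Theorem 4).

The proof bounds the Gaussian surface area of the set of label vectors at which the tree changes. The use of surface area to prove noise stability is classical for a single convex set (Nazarov, 2003; Klivans et al., 2008). Stein's formula with jump terms was developed by Tibshirani (2015) and Mikkelsen and Hansen (2018). What is new is a family of test functions for this formula that avoids losing a constant factor at each level of the tree.

Section 2 proves the stability theorem. Section 3 turns it into moment bounds, and Section 4 gives PAC bounds and the lower bound. Section 5 lists open problems, and Appendix A collects standard tools.

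## 2 Stability of regression trees

### 2.1 Framework and notation

Let $\mathcal D=((X_i,Y_i))_{i\le n}$, $n\ge3$, be an i.i.d. sample from $P$, and let $(X,Y)\sim P$ be independent of it. We write $\tau_J(\mathcal D)$ for the sample deprived of the indices in $J$. The cost is $c(y,y')=(y-y')^2$. The prediction error of an algorithm $\mathcal A$ is $\mathcal L_P(\mathcal A(\mathcal D))=\mathbb E[c(\mathcal A(\mathcal D,X),Y)\mid\mathcal D]$.

**Assumptions.**

- **(XDens)** $X$ has a density on $[0,1]^d$ with values in $[1/b,b]$.
- **(YGauss)** $Y=Y^\circ+\sigma\xi$, where $|Y^\circ|\le1$, $0<\sigma\le1$, and $\xi\sim\mathcal N(0,1)$ is independent of $(X,Y^\circ)$.

The law of $Y^\circ$ given $X$ is arbitrary, so no smoothness is imposed on the regression function.

Set $\Lambda=\log n$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $d$ and $b$. A box $B$ is a product of intervals, $|B|$ is its volume, and $\#B$ is the number of sample points in it. Vector norms are written $|\cdot|_1$ and $|\cdot|_2$, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm.

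**The CART algorithm $\mathcal A_K$.** A node $v$ has a box $A_v$, an index set $I_v=\{i:X_i\in A_v\}$ and a size $m_v=\#I_v$. The root has box $[0,1]^d$ and depth $0$. A node of depth less than $K$ with $m_v\ge2$ is split along one coordinate, midway between two consecutive values taken in the node. The split minimises the residual sum of squares, and ties go to the first coordinate. The prediction at $x$ is the average label in the terminal box $\mathrm{Leaf}(\mathcal D,x)$ containing $x$.

### 2.2 $L^q$ stability under $p$ deletions

**Definition 1.** For a symmetric algorithm $\mathcal A$ and any set $J$ of $p$ indices, let
$$\mathcal S_q(\mathcal A,n,p)=\big\|c(\mathcal A(\mathcal D,X),Y)-c(\mathcal A(\tau_J(\mathcal D),X),Y)\big\|_q .$$

The case $p=1$ is the $L^q$ stability of Celisse and Guedj (2016).

**Theorem 1.** *Assume (XDens) and (YGauss). Let $K\ge1$, $1\le p\le n/2$ and*
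$$\varepsilon=\frac{K^8(\log n)^{d+5}}{\sigma}\sqrt{\frac pn}.$$
*For every fixed set $J$ of $p$ indices and every $q\ge1$,*
$$\mathbb P\big[\mathrm{Leaf}(\mathcal D,X)\neq\mathrm{Leaf}(\tau_J(\mathcal D),X)\big]\lesssim\varepsilon,\qquad \mathcal S_q(\mathcal A_K,n,p)\lesssim(q+\log n)\,\varepsilon^{1/q}.$$

The first bound concerns exact equality of two boxes. For fixed $\sigma$ and polylogarithmic depth, it allows $n/\mathrm{polylog}(n)$ deletions. The depth may even be a small power of $n$, far beyond the $\log_2n$ levels with which a balanced tree isolates every observation. Splits that cut off a single point are allowed.

The proof relies on a description of the ways in which a tree can change (Section 2.3), a surface area bound (Section 2.4), and a perturbation argument (Section 2.5).

### 2.3 Contrasts and facets

Until the proof of Theorem 1, we condition on $(X_i,Y_i^\circ)_{i\le n}$. We assume that the design is *regular*: there are no ties in any coordinate, and for every box $B$,
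$$\#B\asymp n|B|\quad\text{whenever one of the two sides is at least }C_1\Lambda.\tag{1}$$
This holds with probability at least $1-2/n$ (Lemma 8). The label vector $\mathbf Y$ then has a Gaussian density $\pi$ with covariance $\sigma^2\mathrm{Id}$. Put
$$\Xi=\max_{B:\,\#B\ge1}(\#B)^{-1/2}\Big|\sum_{X_i\in B}\xi_i\Big|.$$
Boxes pick out at most $(n+1)^{2d}$ index sets. Hence $\mathbb E\,\Xi\lesssim\sqrt\Lambda$, and the event $\mathcal E=\{\Xi\le C\sqrt\Lambda\}$ has probability at least $1-1/n$ for a suitable $C$. We fix three scales,
$$s_0=\lceil C_2\Lambda\rceil,\qquad s_1=64Ks_0,\qquad m_0=C_3K^2s_1^3,$$
where $C_2$ and $C_3$ are sufficiently large constants.

**Contrasts.** An ordered bipartition $(H,L)$ of an index set $I$ of size $m$ defines the unit vector
$$\psi=\lambda\Big(\mathbf 1_H-\frac{\#H}{m}\mathbf 1_I\Big),\qquad\lambda^2=\frac1{\#H}+\frac1{\#L}.$$
We call $\psi$ a *contrast*, and write $t=\min(\#H,\#L)$, so that $1/t\le\lambda^2\le2/t$. For labels $y$, its score is $\langle y,\psi\rangle=(\bar y_H-\bar y_L)/\lambda$. The squared score is the decrease in the residual sum of squares.

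A contrast is *admissible* at a node if some split induces it, and we attach to it the first such split. CART selects at each node $v$ the admissible contrast $\psi_v$ with the largest score. From now on a tree records these contrasts, so each split has a high side $H_v$ and a low side $L_v$.

Two distinct admissible contrasts at a node form a *sliding pair* if they use the same coordinate and have their high sides in the same direction. The node then consists of three consecutive groups $B_1,B_2,B_3$ of sizes $\alpha,\beta,\gamma$, numbered so that $\alpha\le\gamma$. Up to a common sign, the two contrasts are $\psi$, with high side $B_1\cup B_2$, and $\psi'$, with high side $B_1$. Their inner product $\rho>0$ satisfies
$$\rho^2=\frac{\alpha\gamma}{(\alpha+\beta)(\beta+\gamma)},\qquad1-\rho=\frac{\beta m}{(\alpha+\beta)(\beta+\gamma)(1+\rho)}.\tag{2}$$
One has $\psi=\rho\psi'$ on $B_1$ and $\psi'=\rho\psi$ on $B_3$. As contrasts sum to zero, this gives
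$$\langle y,\psi-\psi'\rangle=(1-\rho)\Big(\frac{\bar y_{B_2}-\bar y_{B_1}}{\lambda'}+\frac{\bar y_{B_2}-\bar y_{B_3}}{\lambda}\Big).\tag{3}$$

Every pair of distinct admissible contrasts has a *width* $s$ and a *leading* contrast. For a sliding pair, $s=\min(\beta,\gamma)$, and the leading contrast separates $B_2$ from $B_3$. For any other pair, $s=\max(t,t')$, and the leading contrast is one attaining this maximum.

**Lemma 1.** *Let $\psi\ne\psi'$ be admissible at a node, with $\psi$ leading. Then*

*(i) $|\psi-\psi'|_2\le2\lambda\sqrt s$;*

*(ii) $|\psi-\psi'|_2\gtrsim\Lambda^{-1/2}$, unless the pair is sliding with $\beta\le\alpha$.*

*Proof.* (i) If the pair is not sliding, or is sliding with $\beta>\gamma$, then $\lambda^2s\ge1$ and the claim is clear. Otherwise (2) gives $|\psi-\psi'|_2^2=2(1-\rho)\le4\beta/(\alpha+\beta)\le4\lambda^2s$.

(ii) Some $(i,j)\in H\times L$ does not belong to $H'\times L'$. The coordinates $i$ and $j$ of $\psi-\psi'$ then differ by at least $\lambda$, which settles the case $t<s_0$.

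Let $t\ge s_0$. If the splits use different coordinates, take a side of $\psi'$ holding at least half of the volume of the node. By (1), it contains $\gtrsim t$ points of $H$ and $\gtrsim t$ points of $L$. Hence $|\psi-\psi'|_2^2\gtrsim\lambda^2t\ge1$. If the splits use the same coordinate with opposite directions, then $\langle\psi,\psi'\rangle<0$. If they slide with $\beta>\alpha$, then $\rho^2\le1/2$. ∎

**Facets.** Consider all hyperplanes $\{y:\langle y,\psi-\psi'\rangle=0\}$, where $\psi\ne\psi'$ are contrasts on a common index set. The tree is constant on each chamber of this finite arrangement. A *facet* is a connected component of the set of points lying on exactly one hyperplane. We keep only the facets $F$ whose two adjacent chambers, denoted $+$ and $-$, carry different trees.

Take a node that is reached through the same contrasts in both trees, and where they select $\psi^+\neq\psi^-$. The form $\langle\cdot,\psi^+-\psi^-\rangle$ changes sign across $F$, so
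$$\Delta=\psi^+-\psi^-$$
is normal to $F$ and points to the $+$ side. Two such nodes would give two normals with disjoint supports, so the node is unique. We call it the *pivot* of $F$, and write $m(F)$ for its size and $A(F)$ for its box. The two trees agree outside its subtree. The width of $F$ is that of $(\psi^+,\psi^-)$.

Let $\mu(F)$ be the surface integral of $\pi$ over $F$. If $\varphi:\mathbb R^n\to\mathbb R^n$ depends on the labels only through the tree, Stein's formula (Lemma 7) reads
$$\sum_F\mu(F)\,\frac{\langle\varphi^+-\varphi^-,\Delta\rangle}{|\Delta|_2}=\frac1\sigma\,\mathbb E\langle\xi,\varphi(\mathbf Y)\rangle,\tag{4}$$
where $\xi$ now denotes the noise vector $(\xi_1,\dots,\xi_n)$.

### 2.4 The surface area of a tree

**Proposition 1.** *With $\Gamma=\sigma^{-1}K^7\Lambda^{d+3}$,*
$$\sum_{F:\,m(F)\ge m_0}\frac{m(F)}n\,\mu(F)\lesssim\Gamma.$$

We build test functions for (4) from the following observation. Raising one label and lowering another by the same amount does not affect the score of any split that keeps the two points together. The signed level at which they are separated is therefore monotone along this move.

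Let $\kappa_v=K-\mathrm{depth}(v)$. If $i\in H_v$ and $j\in L_v$, set $W_{ij}=\kappa_v$ and $W_{ji}=-\kappa_v$. Set $W_{ij}=0$ if $i$ and $j$ are never separated. Given deterministic symmetric weights $\omega_{ij}\ge0$, let $\varphi_i=\sum_j\omega_{ij}W_{ij}$. Across a facet, the matrix $W^+-W^-$ is antisymmetric and supported on pairs inside the pivot. Hence
$$\langle\varphi^+-\varphi^-,\Delta\rangle=T^++T^-,\qquad T^\pm=\lambda^\pm\sum_{(i,j)\in H^\pm\times L^\pm}\omega_{ij}\,(W^\pm_{ij}-W^\mp_{ij}).\tag{5}$$
Each difference $W^\pm_{ij}-W^\mp_{ij}$ in (5) is zero if $(i,j)\in H^\mp\times L^\mp$, and at least $1$ otherwise. Identity (5) remains valid when $W$ records only the separations made at nodes with prescribed boxes and split coordinates.

**Lemma 2 (wide facets).** *The sum of $m(F)\mu(F)$ over facets of width at least $s_0$ is $\lesssim n\sigma^{-1}K^{7/2}\Lambda^{d+3/2}$.*

*Proof.* **Types.** Let $F$ have width $s\ge s_0$, and let $f$ be the coordinate of its leading split. Choose a product of open dyadic intervals $G=\prod_gG_g\subset A(F)$, each side being at least a quarter of the corresponding side of $A(F)$. By (1), $N:=n|G|\asymp m(F)$. Define the column
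$$Q=\{x\in[0,1]^d:\ x_g\text{ lies in the middle half of }G_g\text{ for all }g\ne f\}.$$
On each side of the leading threshold, take the adjacent slab of $A(F)$ containing $s$ points. The column occupies a fraction at least $8^{1-d}$ of its volume. By (1), there is a power of two $r\asymp s$ such that each slab contains at least $r$ points of $Q$. We call $(G,f,r)$ the type of $F$. Note that $r\lesssim N$ and $N\gtrsim s_0$.

**Test functions.** Fix a type that occurs. Let $\varphi^G$ be the function above, with $\omega_{ij}=1/N$ for pairs of points in $G$ and $0$ otherwise.

For a second function $\varphi^Q$, rank the points of $Q$ by coordinate $f$. Take $\omega_{ij}=1/r$ for points of $Q$ whose ranks differ by at most $r$, and $0$ otherwise. Let $W$ record only the splits made *along $f$ at nodes whose box contains $G$*. There are at most $K$ such splits. We write $T_G^\pm$ and $T_Q^\pm$ for the corresponding terms in (5).

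**Jumps.** At every facet $T_G^\pm\ge0$, and $T_Q^\pm=0$ unless the pivot contains $G$. Suppose that it does. We examine $T_Q^+$; the term $T_Q^-$ is symmetric.

If the $+$ split is along $f$, every summand of $T_Q^+$ is nonnegative. Suppose in addition that the facet has our type and that this split is leading. Then $r(r+1)/2$ pairs of weight $1/r$ straddle the threshold within the two slabs. By the definition of the width, the $-$ split separates none of them along $f$ in the same direction. Therefore
$$T_Q^+\ge\lambda^+r/2.\tag{6}$$

Now let the $+$ split be along $g\ne f$. Each recorded split of the $-$ tree separates at most $r^2$ weighted pairs, so $T_Q^+\ge-\lambda^+K^2r$. Moreover, $T_Q^+\ne0$ forces two things:

- the $+$ threshold lies in the middle half of $G_g$;
- the $-$ split either is along $f$ or has a child containing $G$.

By the second fact, one of the two halves of $G$ in direction $f$ lies on a single side of the $-$ split. By the first, the $+$ split cuts this half into two boxes of volume at least $|G|/8$. Each of them contains $\gtrsim N$ points, so $T_G^+\gtrsim\lambda^+N$.

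Consequently, for a large constant $C_0$, the function
$$\varphi=\varphi^Q+C_0K^2\frac rN\,\varphi^G$$
makes every term on the left of (4) nonnegative. By (6) and Lemma 1(i), each facet of our type contributes $\gtrsim\sqrt r\,\mu(F)$.

**Expectations.** On either side of a recorded split, the contribution of that split to $\varphi^Q$ has constant sign and is supported on at most $r$ consecutive points of $Q$. Its absolute value is at most $K$ and decreases away from the threshold. Abel summation gives $\langle\xi,\varphi^Q\rangle\le2K^2\,\Xi\sqrt r$.

For fixed $j$, the function $i\mapsto W_{ij}$ is constant on each of at most $K$ disjoint boxes and vanishes elsewhere. The Cauchy–Schwarz inequality gives $\langle\xi,\varphi^G\rangle\lesssim K^{3/2}\,\Xi\sqrt N$.

Since $r\lesssim N$, we obtain $\mathbb E\langle\xi,\varphi\rangle\lesssim K^{7/2}\sqrt{r\Lambda}$. By (4), the facets of one type have total measure $\lesssim\sigma^{-1}K^{7/2}\sqrt\Lambda$.

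Finally, there are $O(\Lambda)$ choices of $(f,r)$ and $O(\Lambda^d)$ possible shapes of $G$. The volumes of the dyadic boxes of one shape sum to $1$. As $m(F)\lesssim n|G|$, summing over types proves the lemma. ∎

At a narrow facet, the few points that change sides may all lie outside the column. A different test function is needed there.

**Lemma 3 (narrow facets).** *There is a function $\varphi$ of the tree with $|\varphi|_1\le K^2s_1n$ and the following properties.*

*(i) At every facet, $|\varphi^+-\varphi^-|_1\le2K^2s_1m(F)$, and $\varphi^+=\varphi^-$ if $m(F)<m_0$.*

*(ii) If $m(F)\ge m_0$ and $F$ has width less than $s_0$, then $\langle\varphi^+-\varphi^-,\Delta\rangle\gtrsim s_1^{-1/2}m(F)\,|\Delta|_2$.*

*Proof.* For an internal node $v$, let $M_v$ consist of the $s_1$ points nearest to the threshold on each side, or the whole side if it has fewer points. Set
$$\chi_v=(\#L_v)\mathbf 1_{H_v}-(\#H_v)\mathbf 1_{L_v},\qquad\varphi=\sum_{v:\,m_v\ge m_0}\kappa_v\,\chi_v\mathbf 1_{M_v}.$$
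Let $D_u$ be the part of this sum coming from the subtree rooted at $u$. We have $|\chi_v\mathbf 1_{M_v}|_1\le s_1m_v$. Also, $|\chi_v(i)|$ is the number of points separated from $i$ at $v$. Hence
$$|D_u|_1\le K^2s_1m_u,\qquad|D_u(i)|\le\kappa_um_u,\qquad D_u=0\ \text{ if }m_u<m_0.\tag{7}$$
This proves everything except (ii). For (ii), let $m$ and $\kappa$ refer to the pivot, and let $D^\pm$ be the sum of $D_u$ over its two children in the $\pm$ tree. The jump is
$$h:=\varphi^+-\varphi^-=\kappa\,(\chi^+\mathbf 1_{M^+}-\chi^-\mathbf 1_{M^-})+D^+-D^-.$$
The implied constants in the two cases below are absolute.

**Case 1: $t^+,t^-\le s_1$.** Let $u^\pm$ be the indicator of the smaller side of the $\pm$ split, with a plus sign if that side is high and a minus sign otherwise. Then $u^+\ne u^-$, and $D^\pm$ vanishes on the support of $u^\pm$. For every $i$,
$$|\chi^\pm\mathbf 1_{M^\pm}(i)-mu_i^\pm|\le s_1,\qquad\Delta_i=\lambda^+u_i^+-\lambda^-u_i^-+O(\sqrt{s_1}/m).$$

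- If $u_i^+>u_i^-$, then $\Delta_i\ge s_1^{-1/2}/2$ and $h_i\ge\kappa m-(\kappa-1)m-2Ks_1\ge m/2$. Both signs are reversed if $u_i^+<u_i^-$.
- At most $s_1$ indices have $u_i^+=u_i^-\ne0$, and each of them has $|h_i\Delta_i|\le4Ks_1$.
- By (i), the indices with $u_i^+=u_i^-=0$ contribute $O(K^2s_1^{3/2})$ in total.

Thus $\langle h,\Delta\rangle\ge m/(4\sqrt{s_1})-O(K^2s_1^2)\ge m/(8\sqrt{s_1})$, by the choice of $m_0$. Since $|\Delta|_2\le2$, the claim follows.

**Case 2: $\max(t^+,t^-)>s_1$.** As the width is less than $s_0$, the pair is sliding, with $\beta<s_0$ and $\gamma\ge\alpha\ge s_1/2$. By symmetry, take $H^+=B_1\cup B_2$ and $H^-=B_1$. By (3), $\Delta$ equals some $a>0$ on $B_2$ and is negative on $B_1$ and $B_3$. Since it sums to zero,
$$|\Delta_i|\le\beta a/\alpha\ \text{ on }B_1,\qquad|\Delta_i|\le\beta a/\gamma\ \text{ on }B_3,\qquad|\Delta|_2^2\le3\beta a^2.$$
The group $B_2$ lies in $M^+\cap M^-$. On this group, (7) gives
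$$h_i\ge\kappa(\alpha+\gamma)-(\kappa-1)(\alpha+\gamma+2\beta)\ge m/2.$$
On $B_1$, the sets $M^+$ and $M^-$ differ by at most $\beta$ points, and $|\chi^+-\chi^-|=\beta$. With (7), this yields $|h\mathbf 1_{B_1}|_1\le2K\beta m+4K^2s_1\alpha$. The same bound holds on $B_3$, with $\gamma$ in place of $\alpha$. Therefore
$$\langle h,\Delta\rangle\ge\beta a\Big(\frac m2-\frac{4K\beta m}\alpha-8K^2s_1\Big)\ge\frac{\beta am}4\gtrsim m\,|\Delta|_2.\qquad∎$$

*Proof of Proposition 1.* Apply (4) to the function of Lemma 3, and move the wide facets to the right-hand side. Since $\max_i|\xi_i|\le\Xi$,
$$\sum_{\substack{F\text{ narrow}\\m(F)\ge m_0}}m(F)\mu(F)\lesssim K^2s_1^{3/2}\Big(\frac{n\sqrt\Lambda}\sigma+\sum_{F\text{ wide}}m(F)\mu(F)\Big).$$
Lemma 2 and $s_1\asymp K\Lambda$ conclude the proof. ∎

### 2.5 From surface area to deletions

The *route* of $x$ is the set of internal nodes of size at least $m_0$ whose box contains $x$. Its *margin* is
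$$\varrho(x)=\min_{v\text{ on the route}}\ \ \min_{\psi\ne\psi_v\text{ admissible at }v}\frac{\langle\mathbf Y,\psi_v-\psi\rangle}{|\psi_v-\psi|_2},$$
with $\varrho(x)=\infty$ if the route is empty.

**Lemma 4.** *For every $\eta>0$, $\mathbb P[\{\varrho(X)\le\eta\}\cap\mathcal E]\lesssim\Gamma\eta$.*

*Proof.* We may assume $\eta\le\sigma/\sqrt\Lambda$, since otherwise $\Gamma\eta\ge1$. Fix $x$. The label vectors that select the same contrasts as $\mathbf Y$ along the route form a polyhedron, and $\varrho(x)$ is the distance from $\mathbf Y$ to its boundary.

The nearest boundary point $z$ is the projection of $\mathbf Y$ on one hyperplane of the arrangement, and almost surely it lies on no other. So $z$ belongs to a facet $F$ with $x\in A(F)$ and $m(F)\ge m_0$. Moreover, $\mathbf Y=z\pm\varrho(x)\nu$, where $\nu=\Delta/|\Delta|_2$.

The vector $\nu$ is a combination of the indicators of at most four disjoint boxes, so $|\langle\xi,\nu\rangle|\le2\Xi$. On the event in the statement, it follows that
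$$\pi(\mathbf Y)/\pi(z)\le\exp\big(2\Xi\eta/\sigma+\eta^2/(2\sigma^2)\big)\lesssim1.$$
For fixed $x$, the probability is therefore $\lesssim\eta\sum_F\mu(F)\mathbf 1\{x\in A(F),\ m(F)\ge m_0\}$. By (1), these facets satisfy $\mathbb P[X\in A(F)]\lesssim m(F)/n$. Integrating over $x$ and applying Proposition 1 ends the proof. ∎

Next we show that a node with a sufficient margin keeps its split. Call a subset of $I_v$ *relevant* if it is a side of an admissible contrast, or the group of points between the selected threshold and another threshold on the same coordinate.

**Lemma 5.** *Let $|Y_i|\le R$ for all $i$, $0\le\delta\le1/2$ and $\theta\le1/4$. Suppose that every relevant set $B$ at $v$ satisfies*
$$\big|\#(B\cap J)-\delta\,\#B\big|\le\theta\sqrt{\#B},\qquad\Big|\sum_{B\cap J}Y_i-\delta\sum_BY_i\Big|\le R\theta\sqrt{\#B}.\tag{8}$$
*Write $\tilde\psi$ for the contrast induced by $\psi$ on $I_v\setminus J$. Then, for every admissible $\psi\ne\psi_v$,*
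$$\big|\langle\mathbf Y,\tilde\psi_v-\tilde\psi\rangle-\sqrt{1-\delta}\,\langle\mathbf Y,\psi_v-\psi\rangle\big|\lesssim R\theta\sqrt\Lambda\;|\psi_v-\psi|_2.$$

*Proof.* By (8), deletion multiplies the size of a relevant set $B$ by $(1-\delta)(1+e_B)$, with $|e_B|\le2\theta/\sqrt{\#B}\le1/2$. In particular no side becomes empty. The average label of $B$ changes by $O(R\theta/\sqrt{\#B})$.

For a single contrast, $1/\lambda\le\sqrt t$ is multiplied by $\sqrt{1-\delta}\,(1+O(\theta/\sqrt t))$. Hence $\langle\mathbf Y,\tilde\psi\rangle=\sqrt{1-\delta}\,\langle\mathbf Y,\psi\rangle+O(R\theta)$. By Lemma 1(ii), this suffices unless the pair is sliding with $\beta\le\alpha\le\gamma$.

In that case the three groups are relevant, and we use (3). By (2), the coefficients $(1-\rho)/\lambda$ and $(1-\rho)/\lambda'$ are homogeneous of degree $1/2$ in $(\alpha,\beta,\gamma)$. They are built from these three numbers by sums, products, quotients and square roots, with no subtraction. Deletion therefore multiplies each of them by $\sqrt{1-\delta}\,(1+O(\theta/\sqrt\beta))$.

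Their sum is $\beta a$, where $a$ is the absolute value of $\psi_v-\psi$ on $B_2$. The total error is thus $O(R\theta\sqrt\beta\,a)$, and $\sqrt\beta\,a\le|\psi_v-\psi|_2$. ∎

*Proof of Theorem 1.* By exchangeability, we may take $J$ uniformly distributed among the sets of size $p$, independently of the data. Put $\delta=p/n$. Up to probability $3/n$, the design is regular and $\mathcal E$ holds, so that $R:=\max_i|Y_i|\lesssim\sqrt\Lambda$. Condition on such data and on $X$. Set
$$\eta=\min(\varrho(X),1),\qquad k=\lceil C_4\Lambda^4/\eta^2\rceil,$$
with $C_4$ large, and suppose first that $\delta k\le1$.

At each node on the route of $X$, mark the first $k$ and last $k$ points in every coordinate, and the $k$ points nearest to the threshold on each side. If $X$ belongs to a node of size less than $m_0$, also mark all points of the first such node. The set $J$ contains a marked point with probability $\lesssim\delta(Kk+m_0)$.

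By Lemma 9 and a union bound, with probability at least $1-1/n$ the two left-hand sides in (8) are $O(\sqrt{\delta\Lambda\,\#B}+\Lambda)$ and $R\cdot O(\sqrt{\delta\Lambda\,\#B}+\Lambda)$ for every box $B$. Suppose that this holds and that $J$ contains no marked point. Then (8) holds along the route with $\theta\asymp\Lambda/\sqrt k$. For $\#B>k$, this follows from the bounds just stated. For $\#B\le k$, the set $B$ is marked, hence disjoint from $J$, and $\delta\,\#B\le\sqrt{\#B/k}$.

Since $R\theta\sqrt\Lambda\lesssim\eta/\sqrt{C_4}$, Lemma 5 shows that $\tilde\psi_v$ strictly beats $\tilde\psi$ for every admissible $\psi\ne\psi_v$, at every node $v$ of the route. Every split of $I_v\setminus J$ extends to a split of $I_v$ along the same coordinate. So $\tilde\psi_v$ is selected on $I_v\setminus J$, and the coordinates inducing it are exactly those inducing $\psi_v$. The two points adjacent to the threshold are retained, so the split itself is unchanged.

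By induction, the whole route is unchanged. It ends either at a leaf of depth $K$ or at a node disjoint from $J$. In both cases the leaf of $X$ is unchanged.

The conditional probability of a change is therefore
$$\lesssim\min\big(1,K\Lambda^4\delta/\eta^2\big)+\delta m_0+1/n,$$
and this bound is trivially valid when $\delta k>1$. By Lemma 4, for every $a>0$,
$$\mathbb E\big[\min(1,a^2/\eta^2)\mathbf 1_{\mathcal E}\big]=\int_0^1\mathbb P\big[\{\eta\le a/\sqrt u\}\cap\mathcal E\big]\,du\lesssim\Gamma a.$$
Taking $a=\Lambda^2\sqrt{K\delta}$ and using $m_0\asymp K^5\Lambda^3$ proves the first claim.

For the second claim, let $U=1$ if the leaf of $X$ changes. Otherwise let $U$ be the fraction of its points that belong to $J$. Then $0\le U\le1$ and $\mathbb EU\lesssim\varepsilon+\delta\lesssim\varepsilon$. With $Y_*=\max(|Y|,|Y_1|,\dots,|Y_n|)$, the two predictions differ by at most $2Y_*U$, and the two costs by at most $8Y_*^2U$.

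Let $\xi_*$ be the largest of the $n+1$ noises in absolute value, and let $\zeta=(\xi_*^2-4\Lambda)_+$. Since $\mathbb P[\zeta>u]\le2(n+1)n^{-2}e^{-u/2}$,
$$Y_*^2\lesssim\Lambda+\zeta,\qquad\|\zeta\|_q\lesssim q\,n^{-1/q}.\tag{9}$$
Thus $\mathcal S_q(\mathcal A_K,n,p)\lesssim\Lambda(\mathbb EU)^{1/q}+qn^{-1/q}\lesssim(q+\Lambda)\,\varepsilon^{1/q}$. ∎

## 3 Deriving moment generalisation bounds for cross-validation

For a family $\mathcal J$ of index sets of size $p$, define
$$\widehat R_p(\mathcal A,\mathcal D)=\frac1{\#\mathcal J}\sum_{J\in\mathcal J}\frac1p\sum_{i\in J}c\big(\mathcal A(\tau_J(\mathcal D),X_i),Y_i\big).$$
For $V$-fold CV, $\mathcal J$ consists of $V=\lfloor n/p\rfloor$ disjoint sets. For the Leave-$p$-Out, it consists of all sets of size $p$. Every statement below holds for both.

**Theorem 2.** *In the setting of Theorem 1, for every $q\ge2$,*
$$\big\|\widehat R_p(\mathcal A_K,\mathcal D)-\mathcal L_P(\mathcal A_K(\mathcal D))\big\|_q\lesssim(q+\log n)\,\varepsilon^{1/q}.$$
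*In particular, the mean squared error of $V$-fold CV is $\lesssim\sigma^{-1}K^8(\log n)^{d+7}\,V^{-1/2}$.*

For trees of polylogarithmic depth, polylogarithmically many folds thus suffice for consistency. The target here is the error of the tree actually fitted, which need not concentrate around any deterministic value.

The proof uses the following lemma, a version for blocks of the covariance argument of Rogers and Wagner (1978); see also Kale et al. (2011). Let $\bar{\mathcal L}$ be the average of $\mathcal L_P(\mathcal A_K(\tau_J(\mathcal D)))$ over $J\in\mathcal J$. We abbreviate $\widehat R_p=\widehat R_p(\mathcal A_K,\mathcal D)$ and $\mathcal L=\mathcal L_P(\mathcal A_K(\mathcal D))$.

**Lemma 6.** *For $q\ge1$, $\|\bar{\mathcal L}-\mathcal L\|_q\le\mathcal S_q(\mathcal A_K,n,p)$. Moreover, $\|\widehat R_p-\bar{\mathcal L}\|_2^2\lesssim\Lambda^2\varepsilon/p$.*

*Proof.* The first claim follows from Jensen's inequality. For the second, it suffices to treat $V$-fold CV, since the Leave-$p$-Out is its average over all relabellings of the sample.

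Let $E_j$ be the test error on fold $j$ minus its conditional mean given the data outside that fold. Then $\widehat R_p-\bar{\mathcal L}=V^{-1}\sum_jE_j$, and $\mathbb EE_j^2\lesssim\Lambda^2/p$ by (9). This settles the case $p>n/4$, where $\varepsilon\gtrsim1$.

Otherwise, define $E_1'$ and $E_2'$ like $E_1$ and $E_2$, but with the tree trained without both folds. Integrating over one fold shows that $E_1'E_2$, $E_1E_2'$ and $E_1'E_2'$ have mean zero. Hence
$$\mathbb E[E_1E_2]=\mathbb E[(E_1-E_1')(E_2-E_2')]\le\mathcal S_2(\mathcal A_K,n-p,p)^2/p\lesssim\Lambda^2\varepsilon/p.$$
The first inequality holds because $E_1-E_1'$ is conditionally an average of $p$ independent centred variables, and likewise for $E_2-E_2'$. The diagonal terms contribute $O(\Lambda^2/n)$, and $1/n\le\varepsilon/p$. ∎

*Proof of Theorem 2.* Let $Z=|\widehat R_p-\mathcal L|$. Lemma 6 and Theorem 1 give $\mathbb EZ^2\lesssim\Lambda^2\varepsilon$. By (9), $Z\le C(\Lambda+\zeta)$, so $Z\le\min(Z,C\Lambda)+C\zeta$. The result follows from $\mathbb E\min(Z,C\Lambda)^q\le(C\Lambda)^{q-2}\,\mathbb EZ^2$ and (9). ∎

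## 4 PAC inequalities and their optimality

**Theorem 3.** *In the setting of Theorem 1, for every $x>0$,*
$$\mathbb P\big[|\widehat R_p-\mathcal L|>x\big]\lesssim\varepsilon\Big(\frac{\log n}x+\frac{\log^2n}{p\,x^2}\Big).$$

By a union bound, the depth in $\{1,\dots,K\}$ selected by CV has prediction error within $2x$ of the best one, except with $K$ times this probability.

For Ridge regression, Celisse and Guedj (2016) obtain exponentially small deviation probabilities. The next result shows that this is impossible for trees, and that $\sqrt{p/n}$ is the correct order.

**Theorem 4.** *Let $d=1$ and $K=2$. There are a distribution $P$ satisfying (XDens) and (YGauss) with $b=\sigma=1$, and a constant $c_*>0$, with the following property. For all large $n$ and all $\log^4n\le p\le n/2$,*
$$\mathbb P\big[\widehat R_p-\mathcal L\ge c_*\big]\ge c_*\sqrt{p/n}.$$
*Moreover, for every $q\ge1$, both $\|\widehat R_p-\mathcal L\|_q$ and $\mathcal S_q(\mathcal A_2,n,p)$ are $\gtrsim(p/n)^{1/(2q)}$.*

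In this range of $p$, the $L^q$ bounds of Theorems 1 and 2 are thus sharp up to logarithmic factors, for fixed $q$. With a fixed number of folds, CV does not consistently estimate the error of this tree. In the example, two root splits are equally good but lead to trees of different quality.

*Proof of Theorem 3.* Apply Markov's inequality to $|\bar{\mathcal L}-\mathcal L|$ and Chebyshev's inequality to $\widehat R_p-\bar{\mathcal L}$, using Lemma 6 and Theorem 1. ∎

*Proof of Theorem 4.* Let $X$ be uniform on $[0,1]$. On the four successive quarters, let $Y^\circ$ equal $\sqrt3/2$, $1-\sqrt3/2$, $-1$ and $0$. Then $\mathbb EY=0$, and the normalised population score of a root split at $u$ is
$$h(u)=\frac{\mathbb E[Y\mathbf 1_{X\le u}]}{\sqrt{u(1-u)}}.$$
The numerator is nonnegative and piecewise linear. It lies below the strictly concave curve $\frac12\sqrt{u(1-u)}$, and inside $(0,1)$ it touches this curve only at $u_1=1/4$ and $u_2=1/2$. These two points are therefore the maximisers of $|h|$, and $h$ decreases linearly on both sides of each. Also, $h$ tends to $0$ at both ends.

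**The root split.** Call a subsample $I$ of size $n'\ge n/2$ *typical* if:

- its labels are $O(\sqrt\Lambda)$, and the average of their squares is within $n^{-1/4}$ of $\mathbb EY^2$;
- on every interval $B$, its number of points and its sum of labels are within $O(\sqrt{n|B|\Lambda}+\Lambda)$ of their means.

By Bernstein's inequality and a union bound over a grid of mesh $1/n$, a given subsample is typical with probability at least $1-n^{-2}$.

Let $\hat N(u)$ and $\hat F(u)$ be the averages of $\mathbf 1_{X_i\le u}$ and $Y_i\mathbf 1_{X_i\le u}$ over a typical $I$. The root split maximises $|\hat h|$, where
$$\hat h(u)=\frac{\hat F(u)-\hat N(u)\hat F(1)}{\sqrt{\hat N(u)(1-\hat N(u))}}.$$
Typicality gives $\hat h=h+o(1)$ uniformly. In a small fixed neighbourhood of $u_j$, the mean value theorem gives, for some $c'>0$,
$$\hat h(u)-\hat h(u_j)\le-c'|u-u_j|+O\big(\sqrt{|u-u_j|\Lambda/n}+\Lambda/n\big)\le O(\Lambda/n).$$
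A second-order Taylor expansion gives
$$n'\big(\hat h(u_2)-\hat h(u_1)\big)=\sum_{i\in I}U_i+O(\Lambda),\qquad U_i=a(X_i)+w(X_i)\,\xi_i.$$
Here $a$ is a bounded function with $\mathbb Ea(X)=0$, and
$$w(x)=\frac{\mathbf 1_{x\le u_2}-u_2}{\sqrt{u_2(1-u_2)}}-\frac{\mathbf 1_{x\le u_1}-u_1}{\sqrt{u_1(1-u_1)}}$$
takes three values, all nonzero.

If $\sum_IU_i\ge\Lambda^2$, the root threshold is thus $1/2+o(1)$. Second splits at $1/4$ and $3/4$ would give a training error of $1+o(1)$, and the greedy ones do at least as well. On a typical sample, training and prediction errors differ by $o(1)$ uniformly over step functions with four pieces and values $O(\sqrt\Lambda)$. The prediction error is therefore $1+o(1)$.

If $\sum_IU_i\le-\Lambda^2$, the root threshold is $1/4+o(1)$. Two leaves must then cover three quarters with distinct means, so the prediction error is at least $1+c_0$ for some $c_0>0$. In all cases it is at least $1$.

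**A near-tie.** Let $S=\sum_{i\le n}U_i$ and $S_J=\sum_{i\in J}U_i$. Set
$$w_J=\frac{\sum_{i\in J}w(X_i)^2}{\sum_{i\le n}w(X_i)^2},\qquad R_J=S_J-w_JS.$$
Given the design, $S$ is Gaussian with variance $\asymp n$. The family $(R_J)$ is Gaussian and independent of $S$, with variances $\asymp p$.

Let $\mathcal G$ be the event that $|\sum_ia(X_i)|\le C\sqrt n$, with $C$ large. For each $J$, Chebyshev's inequality shows that, with probability at least $1/2$, $\mathcal G$ holds and the conditional mean of $R_J$ is $O(\sqrt p)$. Hence $\mathbb P[\mathcal G\cap\{R_J\ge3\sqrt p\}]\ge2c_1$ for some $c_1>0$. Averaging over $J$, we find that with probability at least $c_1$, $\mathcal G$ holds and a fraction at least $c_1$ of the sets in $\mathcal J$ satisfy $R_J\ge3\sqrt p$.

Conditionally on this event, $S\in[\sqrt p,2\sqrt p]$ with probability $\gtrsim\sqrt{p/n}$. In that case $S\ge\Lambda^2$, whereas each of these sets $J$ satisfies
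$$S-S_J=(1-w_J)S-R_J\le-\sqrt p\le-\Lambda^2.$$

**Conclusion.** Given a typical training set, the test losses are independent and nonnegative, with second moment $O(\Lambda^2)$. Their average falls more than $\Lambda^{-1/4}$ below its mean with probability at most $\exp(-c''p\Lambda^{-5/2})\le n^{-2}$.

By Markov's inequality, the following holds with probability $1-O(n^{-3/2})$. The full sample is typical, and all but a fraction $n^{-1/2}$ of the sets $J$ have a typical complement and no such deviation. Hence, with probability $\gtrsim\sqrt{p/n}$,
$$\mathcal L=1+o(1),\qquad\min(\widehat R_p,\bar{\mathcal L})\ge1+c_0c_1-o(1).$$
This proves the claims on $\widehat R_p$. The claim on $\mathcal S_q$ follows from Lemma 6. ∎

## 5 Perspectives

In the model studied here, the worst-case effect of deletions on a greedy tree is governed by the square root of the deleted fraction. This determines, up to factors polynomial in the depth and in $\log n$, how the accuracy of CV depends on the number of folds.

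We have not optimised the powers of $K$ and $\log n$, and the upper bounds describe rates; they are not numerically useful at $V=10$. Three extensions remain open:

- **High dimension.** The factor $(\log n)^d$ comes from counting the shapes of boxes in Lemma 2. We do not know whether Proposition 1 holds for arbitrary designs with a factor polynomial in $\log(nd)$.
- **Binary labels.** They are covered only after Gaussian noise is added, since exact ties between splits require a different argument.
- **Pruning.** Cost-complexity pruning compares whole subtrees, which creates facets not treated here.

## A Technical results

**Lemma 7** (Stein's formula with jumps; see Tibshirani, 2015, and Mikkelsen and Hansen, 2018). *Identity (4) holds.*

*Proof.* Fix $i$. For almost all values of the other labels, the line in direction $i$ meets the arrangement transversally and one hyperplane at a time. Along this line $\varphi_i$ is a step function. Integration by parts shows that the conditional mean of $\xi_i\varphi_i/\sigma$ is the sum of its jumps, each weighted by the density of $Y_i$ at the jump.

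The projection of a facet along direction $i$ has Jacobian $|\Delta_i|/|\Delta|_2$, and the line crosses it from $-$ to $+$ exactly when $\Delta_i>0$. Integrating over the other labels gives
$$\frac1\sigma\,\mathbb E[\xi_i\varphi_i]=\sum_F\mu(F)\,(\varphi_i^+-\varphi_i^-)\,\frac{\Delta_i}{|\Delta|_2}.$$
Summing over $i$ proves (4). ∎

**Lemma 8** (relative deviations; Boucheron et al., 2005, Theorem 5.1). *Let a class of sets have shatter coefficient $\mathbb S$, and let $P_n$ be the empirical measure. With probability at least $1-2u$, every set $B$ of the class satisfies*
$$|P(B)-P_n(B)|\le2\sqrt{\max\big(P(B),P_n(B)\big)\,\frac{\log\mathbb S(2n)+\log(4/u)}n}.$$

For boxes, $\mathbb S(2n)\le(2n+1)^{2d}$. Taking $u=1/n$ and using (XDens) gives (1).

**Lemma 9** (Bernstein's inequality without replacement; by Hoeffding, 1963, Theorem 4). *Let $J$ be uniform among the subsets of $\{1,\dots,n\}$ of size $p=\delta n$. Let $B$ be a fixed index set and $|w_i|\le1$. With probability at least $1-2e^{-x}$,*
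$$\Big|\sum_{i\in B\cap J}w_i-\delta\sum_{i\in B}w_i\Big|\le\sqrt{2\delta x\,\#B}+2x.$$
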